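\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Xv}{\boldsymbol{X}}
\newcommand{\rv}{\boldsymbol{r}}
\newcommand{\gv}{\boldsymbol{g}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Sm}{\boldsymbol{\Sigma}}
\newcommand{\Nc}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A One-Lemma Proof of the Sum-Rate Outer Bound for Interference Channels with Three Source-Destination Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Tuninetti's sum-rate outer bound for the memoryless interference channel with three users. The bound has a Kramer-type part and an Etkin--Tse--Wang-type part, previously derived by two separate genie-aided calculations. We obtain both from one lemma with a three-line proof. The side information in the second part, originally described informally for non-additive channels, is defined here through an independent copy of the inputs. The proof covers general alphabets, with the usual closure of the bound when they are infinite.
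\end{abstract}

\section{Introduction}

When several links share a medium, the signal that serves one destination disturbs the others. Outer bounds on the sum-rate limit how well any code can cope with this. Tuninetti~\cite{T3} gave such a bound for every memoryless channel with three links, by extending the two-user Gaussian bounds of Kramer~\cite{Kramer} and of Etkin, Tse and Wang~\cite{ETW}. The two extensions have different forms and different proofs. Our objective is to show that they are one inequality, summed in two ways.

We first fix the model, and then discuss the earlier proofs and what is new here.

\subsection{Problem Definition}\label{sec:def}

A three-user interference channel (3-IFC) is a memoryless channel $P_{Y_1,Y_2,Y_3|X_1,X_2,X_3}$ on standard Borel alphabets, possibly with average cost constraints on the inputs. Codes and the capacity region are as in~\cite{EK}.

Fix a code of length $n$. The messages $W_1,W_2,W_3$ are independent and uniform, with $H(W_k)=nR_k$. Source $k$ maps $W_k$ to $X_k^n$, and destination $k$ recovers $W_k$ from $Y_k^n$ with average error probability at most $P_e$. Write $W=(W_1,W_2,W_3)$, and let $\Xv_t$ be the triple of inputs at time $t$. Fano's inequality gives
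\begin{align}
H(W_k|Y_k^n)\le n\delta,\qquad \delta=\frac{\log 2}{n}+P_e\max_j R_j.
\label{eq:fano}
\end{align}
This depends only on the marginal $P_{Y_k|X_1,X_2,X_3}$, so it remains true under any joint law of the outputs with the same marginals~\cite{Sato}.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. A symbol without a time index is the symbol at time $Q$. The inputs $\Xv=(X_1,X_2,X_3)$ then meet the cost constraints, and
\begin{align}
P_{Q,X_1,X_2,X_3}=P_Q\,P_{X_1|Q}\,P_{X_2|Q}\,P_{X_3|Q}.
\label{eq:input}
\end{align}

We prove all the bounds of Section~\ref{sec:main} for this code and this one distribution, with $3\delta$ added on the right. Every point of the capacity region is a limit of rates of codes with $\delta\to0$. It therefore satisfies all the bounds at once for some distribution~\eqref{eq:input}, up to an arbitrarily small slack. This is the usual closure of an outer bound, and it is how we read ``for some input distribution''. For finite alphabets no slack is needed (Lemma~\ref{lem:finite} in the Appendix).\footnote{In general the closure cannot be dropped. Three non-interfering links, each with input $x\in(0,1)$ and a Bernoulli$(x)$ output, have sum-capacity $3\log2$, which no input distribution attains.}

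\subsection{Past Work}

The proofs in~\cite{T3} are outlines that refer to the companion paper~\cite{TK}, whose Appendix has the shortest derivation known to us. It treats the two parts separately.
a1) For the Kramer-type part it applies Fano's inequality, adds nested side information, and moves the known inputs into the conditioning by independence. It then splits the result into a double sum, exchanges the summations, recombines the terms, and single-letterizes. The same nested side information is used for cognitive channels in~\cite{MTD}.
b1) For the Etkin--Tse--Wang-type part it adds different side information, expands each mutual information into four entropies, and requires two of the resulting sums to cancel. Such cancellations go back to El~Gamal and Costa~\cite{EC}.

Later multi-user converses, such as~\cite{Nam,FK,Qu}, prove other bounds, under Gaussian or less-noisy assumptions.

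Our ingredients have the following precedents.
a2) Mohajer, Tandon and Poor~\cite[eq.~(9)]{MTP} expand the joint entropy of two messages and two outputs in alternating order, for a linear deterministic channel with feedback. Our proof of Th.~\ref{th:1} is that expansion, applied to information about $W$ so that it tolerates noise.
b2) Independent dummy messages sent with the same codebooks appear in Prabhakaran and Viswanath~\cite{PV}. Related copies are used by Telatar and Tse~\cite{TT} and by Yuan, Sun and Jafar~\cite{YSJ}.
c2) Subtracting the information held by an auxiliary observer is central to the method of Gohari and Nair~\cite{GN}.

\subsection{Contributions and Paper Organization}

The bounds and the choice of side information are due to~\cite{T3}. Our contribution is \emph{a single short argument for both parts}. It uses only~\eqref{eq:fano}, the chain rule, and the memorylessness of the channel.
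1) In Section~\ref{sec:main} we prove one lemma and deduce Theorems~1 and~2 of~\cite{T3} from it. The first follows from one application of the chain rule, with no double sum. The second follows by reordering a sum, with no expansion into entropies of output sequences.
2) In Section~\ref{sec:gauss} we check that our statements give the Gaussian formulas of~\cite{T3}.
Section~\ref{sec:conc} concludes. The Appendix has two routine facts, needed only for the Gaussian formulas and for removing the slack.

\section{Main Result for the General 3-IFC}\label{sec:main}

Consider an observer who holds some information $G$ and is then shown $Y_k^n$ and $W_k$. The output teaches the observer at most a single-letter amount per channel use. The message then teaches almost nothing, because it can be decoded from the output.

\begin{lemma}\label{lem:key}
Let $G$ be a random variable, and let $V_1,\dots,V_n$ be functions of $G$ such that, for every $t$,
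\begin{align}
(W,G,Y_k^{t-1})\to(\Xv_t,V_t)\to Y_{k,t}
\label{eq:markov}
\end{align}
is a Markov chain. Then, with $V=V_Q$,
\begin{align}
I(W;W_k,Y_k^n|G)\le n\,I(Y_k;\Xv|V,Q)+n\delta .
\label{eq:key}
\end{align}
\end{lemma}
\begin{IEEEproof}
The left-hand side equals
\begin{align*}
&H(W_k|Y_k^n,G)+\sum_{t} I(W;Y_{k,t}|G,Y_k^{t-1})\\
&\quad\le n\delta+\sum_t I(W,G,Y_k^{t-1};Y_{k,t}|V_t)\\
&\quad= n\delta+\sum_t I(\Xv_t;Y_{k,t}|V_t).
\end{align*}
The inequality uses~\eqref{eq:fano} and that $V_t$ is a function of $G$. The last equality uses~\eqref{eq:markov} and that $\Xv_t$ is a function of $W$.
\end{IEEEproof}

\medskip
It remains to bound $n(R_1+R_2+R_3)$ by a sum of three such terms. Each theorem is one way of doing so.

\begin{theorem}[{\cite[Th.~1]{T3}}]\label{th:1}
Every rate triple in the capacity region of a memoryless 3-IFC satisfies
\begin{align}
R_1+R_2+R_3&\le I(Y_1;X_1,X_2,X_3|Q)\nonumber\\
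&+I(Y_2;X_2,X_3|X_1,Y_1,Q)\nonumber\\
&+I(Y_3;X_3|X_1,Y_1,X_2,Y_2,Q)
\label{eq:th1}
\end{align}
for some input distribution~\eqref{eq:input}, in the sense of Section~\ref{sec:def}. One distribution serves for all six orderings of the users, and for every joint law $P_{Y_1,Y_2,Y_3|\Xv,Q}$ that has the channel's marginals.
\end{theorem}
\begin{IEEEproof}
Relabel the users in the desired order, and generate the outputs memorylessly by the chosen joint law. Put $G_k=(W_j,Y_j^n)_{j<k}$. Since $G_4$ contains $W$, the chain rule gives
\begin{align*}
n\sum_{k=1}^3R_k=I(W;G_4)=\sum_{k=1}^3 I(W;W_k,Y_k^n|G_k).
\end{align*}
Apply Lemma~\ref{lem:key} to the $k$-th term with $V_t=(X_{j,t},Y_{j,t})_{j<k}$. Condition~\eqref{eq:markov} holds because, given $\Xv_t$, the outputs at time $t$ are independent of $W$ and of the outputs at other times.
\end{IEEEproof}

\medskip
We note the following.
\begin{enumerate}
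\item The first term in~\cite[Th.~1]{T3} is $I(Y_1;X_1,X_2,X_3,Q)$. This is at least the first term of~\eqref{eq:th1}, so that statement follows.

\item The proof is the same for $K$ users. For a partial sum-rate, put the excluded messages into every $G_k$ and their inputs into $V_t$, and expand the information conditioned on those messages. This gives~\cite[eq.~(1a)]{TK}.
\end{enumerate}

\medskip
The second theorem involves a signal $Y_{\backslash k}\sim Y_k|X_k$, described in~\cite{T3} as the output of destination $k$ with the intended signal removed. On a general channel nothing can be subtracted, so a definition is needed. We \emph{replace} the intended signal by a known one with the same law.

Let $\bar\Xv$ be a conditionally independent copy of $\Xv$ given $Q$, and put $\bar Q=(Q,\bar\Xv)$. Since $P_{\Xv|\bar Q}=P_{\Xv|Q}$, the variable $\bar Q$ is again a time-sharing variable as in~\eqref{eq:input}. Define $Y_{\backslash k}$ as an output of $P_{Y_k|X_1,X_2,X_3}$ when the $k$-th input is $\bar X_k$ and the other two inputs are the true ones. The remarks after the proof show that this is the signal of~\cite{T3} whenever the intended signal can be removed, and that the proof also covers other readings.

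\begin{theorem}[{\cite[Th.~2]{T3}}]\label{th:2}
Every rate triple in the capacity region of a memoryless 3-IFC satisfies, for the same input distribution and in the same sense as in Th.~\ref{th:1},
\begin{align}
R_1+R_2+R_3\le\sum_{k=1}^3 I(Y_k;\Xv|S_k,\bar Q).
\label{eq:th2}
\end{align}
Here $S_k=Y_{\backslash\pi(k)}$ for any permutation $\pi$, and each $P_{Y_k,S_k|\Xv,\bar Q}$ is any joint law with the prescribed marginals. When the entropies involved are finite, the right-hand side equals
\begin{align}
\sum_{k=1}^3 \Big[H(Y_k|S_k,\bar Q)-H(S_k|Y_k,\Xv,\bar Q)\Big].
\label{eq:th2H}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $\bar W$ be an independent copy of $W$, with codeword symbols $\bar\Xv_t$. Generate $(Y_{k,t},S_{k,t})$ memorylessly from $(\Xv_t,\bar\Xv_t)$ by the chosen joint law, and put $G_k=(\bar W,S_k^n)$. For $j=\pi(k)$, the sequence $S_k^n$ is an output of destination $j$ with $\bar W_j$ in place of $W_j$. Hence
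\begin{align*}
I(W;G_k)=I(W;Y_j^n|W_j),
\end{align*}
since each side is the information that such an output carries about the two interfering messages, given the message on input $j$. Using the chain rule and then reordering the negative terms,
\begin{align*}
n\sum_k R_k&=\sum_k\big[I(W;W_k,Y_k^n)-I(W;Y_k^n|W_k)\big]\\
&=\sum_k\big[I(W;W_k,Y_k^n)-I(W;G_k)\big]\\
&\le\sum_k I(W;W_k,Y_k^n|G_k).
\end{align*}
Apply Lemma~\ref{lem:key} with $V_t=(\bar\Xv_t,S_{k,t})$, for which~\eqref{eq:markov} holds by memorylessness. This proves~\eqref{eq:th2}.

The $k$-th term of~\eqref{eq:th2H} equals the $k$-th term of~\eqref{eq:th2} plus
\begin{align}
H(Y_k|\Xv,\bar Q)-H(S_k|\Xv,\bar Q).
\label{eq:diff}
\end{align}
These differences sum to zero, because $Y_{\backslash j}$ and $Y_j$ come from the same channel with equally distributed inputs.
\end{IEEEproof}

\medskip
We note the following.
\begin{enumerate}
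\item Suppose that $Y_k=f_k(X_k,T_k)$, where $T_k$ is generated from the other two inputs and $f_k(x_k,\cdot)$ is one-to-one. Additive channels are an example. Take $Y_{\backslash k}=f_k(\bar X_k,T_k')$, with $T_k'$ generated like $T_k$ and without reference to $\bar\Xv$. Given $\bar Q$, observing $Y_{\backslash k}$ is the same as observing $T_k'$, and $\bar\Xv$ drops out. So~\eqref{eq:th2} holds with $T_k'$ as $Y_{\backslash k}$ and with $Q$ as $\bar Q$. For discrete or additive channels, so does~\eqref{eq:th2H}.

\item The proof in~\cite{T3} uses only that its memoryless side information satisfies $\sum_kH(S_k^n)\le\sum_kH(Y_k^n|X_k^n)$, with finite entropies. Our argument covers every such choice. Take $G_k=S_k^n$ and $V_t=S_{k,t}$, so that
\begin{align*}
I(W;G_k)&=H(S_k^n)-nH(S_k|\Xv,Q),\\
I(W;Y_k^n|W_k)&=H(Y_k^n|X_k^n)-nH(Y_k|\Xv,Q).
\end{align*}
The reordering step then costs at most $n$ times the sum of the terms~\eqref{eq:diff}. This gives the bound~\eqref{eq:th2H}, with $Q$ as $\bar Q$.

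\item The proof is the same for $K$ users. For a partial sum-rate, let $\pi$ permute only the users in the sum.
\end{enumerate}

\section{Gaussian Channels}\label{sec:gauss}

\subsection{The Gaussian Channel Model}

Let $Y_k=\sum_j h_{k,j}X_j+Z_k$, with $h_{k,k}\neq0$, $\E|X_j|^2\le1$, and proper complex noise $Z_k\sim\Nc(0,1)$. Put $\rv_k=(h_{k,1},h_{k,2},h_{k,3})$, and let $\rv_{\backslash k}$ be $\rv_k$ with its $k$-th entry set to zero. By the first remark after Th.~\ref{th:2}, we may take $Y_{\backslash k}$ to have gains $\rv_{\backslash k}$ and noise $Z_{\backslash k}\sim\Nc(0,1)$.

We use jointly Gaussian noises with nonsingular covariance. By Lemma~\ref{lem:gauss} in the Appendix, iid $\Nc(0,1)$ inputs then maximize every term of~\eqref{eq:th1} and~\eqref{eq:th2}. All quantities in this section are computed for these inputs.

\subsection{Evaluation of Th.~\ref{th:1} and Th.~\ref{th:2}}

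\begin{theorem}[{cf.~\cite[Th.~3]{T3}}]\label{th:3}
For the Gaussian 3-IFC and every $\rho=\E[Z_1Z_2^*]$ with $|\rho|<1$,
\begin{align*}
&R_1+R_2+R_3\le I(Y_1;X_1)+I(Y_1,Y_2;X_2|X_1)\\
&\quad+\max\{I(Y_1,Y_2;X_3|X_1,X_2),\,I(Y_3;X_3|X_1,X_2)\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
By the chain rule,~\eqref{eq:th1} is the sum of the first two terms above and $I(Y_1,Y_2,Y_3;X_3|X_1,X_2)=\log(1+\gamma)$. Let $\Sm$ be the covariance of $(Z_1,Z_2)^T$, and put $\gv=(h_{1,3},h_{2,3})^T$ and $\vv=\E[(Z_1,Z_2)^TZ_3^*]$. Set $a=\gv^H\Sm^{-1}\gv$, $b=|h_{3,3}|^2$ and $m=\max\{a,b\}$. The claimed maximum is $\log(1+m)$.

Choose $\vv=\theta h_{3,3}^*\gv/m$ with $0<\theta<1$. This is admissible because $\vv^H\Sm^{-1}\vv=\theta^2ab/m^2<1$. Subtracting $\vv^H\Sm^{-1}(Y_1,Y_2)^T$ from $Y_3$ makes its noise independent of $(Z_1,Z_2)$, so
\begin{align*}
\gamma=a+\frac{|h_{3,3}-\vv^H\Sm^{-1}\gv|^2}{1-\vv^H\Sm^{-1}\vv}
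=a+\frac{b\,(1-\theta a/m)^2}{1-\theta^2ab/m^2}.
\end{align*}
As $\theta\to1$, the last fraction tends to $b-a$ if $a<b$, and to $0$ otherwise. Hence $\gamma\to m$.
\end{IEEEproof}

\medskip
The further case analysis for the best $\rho$ is in~\cite{T3}, and we do not repeat it.

\begin{theorem}[{cf.~\cite[Th.~4]{T3}}]\label{th:4}
For the Gaussian 3-IFC,
\begin{align*}
R_1+R_2+R_3&\le\min_\pi\sum_{k=1}^3 f_{k,\pi(k)},\\
f_{j,k}&=\log\frac{1+\tau+\sqrt{\tau^2-|c|^2}}{1+\|\rv_{\backslash k}\|^2},
\end{align*}
where $c=\rv_j\rv_{\backslash k}^H$ and
$2\tau=(1+\|\rv_j\|^2)(1+\|\rv_{\backslash k}\|^2)-|c|^2-1$.
\end{theorem}
\begin{IEEEproof}
By Cauchy--Schwarz, $2\tau\ge\|\rv_j\|^2+\|\rv_{\backslash k}\|^2\ge2|c|$, and $\tau>0$. So $\lambda=\tau+\sqrt{\tau^2-|c|^2}$ satisfies $\lambda\ge|c|$ and $\lambda+|c|^2/\lambda=2\tau$. For $\rho=\E[Z_jZ_{\backslash k}^*]$, completing the square gives
\begin{align*}
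(1+\|\rv_{\backslash k}\|^2)\,e^{I(Y_j;\Xv|Y_{\backslash k})}
&=\frac{1+2\tau+|c|^2-|c+\rho|^2}{1-|\rho|^2}\\
&=1+\lambda+\frac{\lambda\,|\rho-c/\lambda|^2}{1-|\rho|^2}.
\end{align*}
Take $\rho=\theta c/\lambda$ and let $\theta\uparrow1$. The last term vanishes, so the information tends to $f_{j,k}$. Now apply~\eqref{eq:th2}.
\end{IEEEproof}

\medskip
For $c\ne0$, substituting $q=\tau/|c|$ gives the expression for $f_{j,k}$ in~\cite{T3}.

\section{Conclusions}\label{sec:conc}

Both parts of the sum-rate bound of~\cite{T3} follow from one estimate of what an observer learns from a destination's output and message. Summing the estimate along an ordering of the users gives the Kramer-type part. Summing it around the cycles of a permutation gives the Etkin--Tse--Wang-type part.

\appendix

\begin{lemma}\label{lem:gauss}
Let $Y$ be a linear combination of the inputs plus noise. Let each entry of the vector $S$ be either an input or another such noisy combination. Suppose that the noises are jointly proper Gaussian, have nonsingular covariance, and are independent of $(\Xv,Q)$. Among distributions~\eqref{eq:input} with $\E|X_j|^2\le1$, iid $\Nc(0,1)$ inputs with constant $Q$ maximize $I(Y;\Xv|S,Q)$.
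\end{lemma}
\begin{IEEEproof}
The term $h(Y|S,\Xv,Q)$ is finite and depends only on the noises. Let $L(S)$ be the best linear estimate of $Y$ for iid $\Nc(0,1)$ inputs, and let $\sigma^2$ be its error variance. Write $D=Y-L(S)=\sum_j\beta_jX_j+N$, where $N$ is noise. For any admissible inputs, independence given $Q$ yields
\begin{align*}
\E\,\mathrm{Var}(D|Q)=\sum_j|\beta_j|^2\,\E\,\mathrm{Var}(X_j|Q)+\mathrm{Var}(N)\le\sigma^2 .
\end{align*}
Thus $h(Y|S,Q)\le h(D-\E[D|Q])$ is at most the entropy of $\Nc(0,\sigma^2)$. Equality holds for iid $\Nc(0,1)$ inputs.
\end{IEEEproof}

\begin{lemma}\label{lem:finite}
For finite alphabets, each point of the capacity region satisfies Th.~\ref{th:1} and Th.~\ref{th:2} with no slack, for one input distribution with finite $Q$.
\end{lemma}
\begin{IEEEproof}
For a product distribution $p$ on the inputs, let $B(p)$ list the six bounds~\eqref{eq:th1} and the six bounds~\eqref{eq:th2}, each computed with constant $Q$ and minimized over the admissible joint laws. Append the average input costs, if any. The joint laws range over fixed compact sets, so $B$ is continuous, and the convex hull of its image is compact.

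The joint laws may depend on $Q$. Hence, for a code with input law $p_t$ at time $t$, each of the first twelve coordinates of $\frac1n\sum_tB(p_t)$ is at least $R_1+R_2+R_3-3\delta$. Take a limit point of these vectors along codes that approach the given rates with $\delta\to0$. It lies in the convex hull, so it equals $\E[B(p_Q)]$ for some finite $Q$.
\end{IEEEproof}

\end{document}
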